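# How Small Can the TIGER Penalty Be? Spectral Consistency Down to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TIGER estimator of Liu and Wang fits a $d\times d$ precision matrix from $n$ observations by $d$ SQRT-Lasso regressions. Its theory needs a penalty above the noise level, but its recommended penalty is half that level. We determine how the error depends on the penalty $\lambda$. Let $D=d\exp(-n\lambda^2/2)$. Up to logarithmic factors, for every well-conditioned model of bounded degree and $1\ll D\ll n$, the matrix $L_1$ error is $D/\sqrt n$, while the spectral error is only $\sqrt{D/n}$. When $D\gg n$ all the regressions interpolate and the estimator does not exist. Thus TIGER is spectrally consistent essentially whenever it is defined. The bounds hold simultaneously over $\lambda$ and extend to growing degrees. At the recommended penalty, $L_1$ consistency ends at $d\approx n$ and spectral consistency ends at $d\approx n^2$.

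## 1 Introduction

We observe $n$ independent draws from $N_d(0,\Sigma)$ and wish to estimate $\Theta=\Sigma^{-1}$, whose nonzero off-diagonal entries form the edge set $E$ of the conditional independence graph. Suppose that $\Theta$ has a bounded condition number and at most $k$ nonzero entries per row. Following Meinshausen and Bühlmann (2006), many methods solve one sparse problem per column (Yuan, 2010; Cai et al., 2011; Sun and Zhang, 2013). The benchmark for their spectral error is $k\sqrt{\log d/n}$; see Cai et al. (2016) for the minimax theory.

The TIGER of Liu and Wang (2012) uses the SQRT-Lasso (Belloni et al., 2011) with
$$\lambda=\zeta\pi\sqrt{\frac{\log d}{2n}} .\tag{1}$$
Liu and Wang prove their theorems at $\zeta=1$, by an argument that needs $\zeta>2/\pi$. They report that the estimator is insensitive to $\zeta\in[\sqrt2/\pi,1]$ and recommend $\zeta=\sqrt2/\pi$. At that value about $\sqrt d$ irrelevant variables in each regression have a noise score above the penalty. We ask in which norms, and down to which penalty, the reported insensitivity is true.

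The answer is governed by
$$D=d\,e^{-n\lambda^2/2},$$
which is roughly the number of such variables. The closest earlier analyses of small penalties are those of Sun and Zhang (2013) and Ren et al. (2015). They treat these variables as additional sparsity. For the spectral norm this approach gives at best $(k+D)/\sqrt n$, up to logarithms, which says nothing at the recommended penalty once $d\gg n$.

We show that the false positives of different regressions cancel. For bounded degree and $1\ll D\ll n$, up to logarithmic factors,
$$\frac{\|\widehat\Theta-\Theta\|_2}{\|\Theta\|_2}\approx\sqrt{\frac Dn},\qquad \frac{\|\widehat\Theta-\Theta\|_1}{\|\Theta\|_2}\approx\frac D{\sqrt n}.\tag{2}$$
The upper and lower bounds in (2) both hold at every model in the class. For $D\gg n$ we show that the estimator is undefined, so the spectral bound covers essentially the whole regularization path. For growing degrees, a symmetrized TIGER has spectral error $(k+\sqrt D)/\sqrt n$, up to logarithms, throughout the recommended range. The sure screening guarantee of Liu and Wang also extends to the whole path.

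The difficulty is that the columns of $\widehat\Theta$ are implicit functions of the same data, and each response is a predictor in all the other regressions. We first remove the signal from every regression. Gaussian concentration bounds the probability of each false selection with the exact exponent. We then differentiate the whole matrix of solutions with respect to the data, and apply a matrix concentration inequality to the derivative, which is conditionally Gaussian. Finally we restore the signal.

Section 2 gives the background and Section 3 defines the estimators. Section 4 states the results and compares them with earlier work. Section 5 specializes them to (1), and Section 6 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notations

For a matrix $A$, let $\|A\|_2$, $\|A\|_{\mathsf F}$ and $\|A\|_{\max}$ be the spectral, Frobenius and elementwise sup-norms, and let $\|A\|_1$ be the largest absolute column sum. The $j$th column is $A_j$. For vectors, $\|\cdot\|$ is the Euclidean norm, and $v_I$ is $v$ with the entries outside $I$ set to zero. Put
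$$L=\log(nd),\qquad t=\sqrt n\,\lambda,\qquad p=e^{-t^2/2},\qquad D=dp .$$
The class $\mathcal M(\xi,k)$ consists of the positive definite matrices with condition number at most $\xi$ and at most $k$ nonzero entries per row. Positive constants $c,C$ depend only on $\xi$ and may change between occurrences. We assume $d\ge2$, and that $n$ exceeds a constant depending on $\xi$.

### 2.2 Column-by-Column Regression and the Noise Level

Let $X\in\mathbb R^{n\times d}$ be the data matrix, and let $Z$ have columns $Z_l=X_l/\|X_l\|$. Put $\theta_j=\Theta_j/\sqrt{\Theta_{jj}}$ and $g_j=X\theta_j$. Then $g_j\sim N_n(0,I)$ is independent of the matrix $X_{-j}$ of the other columns, and
$$\sqrt{\Theta_{jj}}\,X_j=Z\gamma_j^*+g_j,\qquad \gamma^*_{lj}=-\frac{\|X_l\|\,\Theta_{lj}}{\sqrt{\Theta_{jj}}}\ \ (l\ne j),\qquad\gamma^*_{jj}=0.\tag{3}$$
The support $S_j$ of $\gamma_j^*$ is the neighborhood of $j$. The scores $Z_l^Tg_j$, $l\neq j$, are standard normal, so on average about $D/t$ of them exceed $t$ in absolute value.

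## 3 Method

### 3.1 The TIGER Estimator

For each $j$, TIGER computes
$$\widehat\beta_j\in\operatorname*{argmin}_{\beta:\ \beta_j=0}\big\{\|Z_j-Z\beta\|+\lambda\|\beta\|_1\big\},\qquad \widehat\tau_j=\|Z_j-Z\widehat\beta_j\|,$$
$$\widehat\Theta_{jj}=\frac{n}{\widehat\tau_j^2\|X_j\|^2},\qquad \widehat\Theta_{lj}=-\frac{n\,\widehat\beta_{lj}}{\widehat\tau_j^2\|X_j\|\|X_l\|}\quad(l\ne j).\tag{4}$$
The estimator is defined only if every $\widehat\tau_j$ is positive. The estimated edge set is $\widehat E=\{(l,j):l\ne j,\ \widehat\Theta_{lj}\widehat\Theta_{jl}\ne0\}$.

### 3.2 Symmetrization

One symmetrization proposed by Liu and Wang is $(\widehat\Theta+\widehat\Theta^T)/2$. To treat all graphs of large degree we also use
$$\widetilde\Theta\in\operatorname*{argmin}_{A=A^T}\|A-\widehat\Theta\|_\star,\qquad \|A\|_\star=\min_{A'}\big\{\|A'\|_2+\|A-A'\|_1\big\}.\tag{5}$$
This is the projection of Yuan (2010) with a different norm. It is a semidefinite program and has no tuning parameter.

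## 4 Theoretical Properties

We use two assumptions:

(A1) $\Theta\in\mathcal M(\xi,k)$.

(A2) $1\le t\le3\sqrt L$ and $k(k+D)L^9\le n$.

A penalty satisfying (A2) is called *admissible*. When $D\le k$, the second inequality is the sparsity condition of Liu and Wang up to logarithms.

Theorems 1–4 assume (A1). Their conclusions hold with probability at least $1-1/(nd)$, **simultaneously for all admissible $\lambda$**. They therefore cover any data-dependent choice among these penalties.

### 4.1 Precision Matrix Estimation and Graph Recovery

Let $V$ be the largest number of nodes in a ball of radius $m_0=\lceil C_0\log(kL)\rceil$ in the true graph, where $C_0$ depends only on $\xi$. Always $V\le k^{m_0}$, which is polylogarithmic for bounded $k$. For disjoint unions of stars or cliques $V\le k$, and for band graphs $V\le km_0$.

**Theorem 1** (Spectral norm rate). *The estimator (4) is defined and unique, and*
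$$\|\widehat\Theta-\Theta\|_2\le C\|\Theta\|_2\Big(\lambda\sqrt{kV}+L^3\sqrt{\frac{k+D}n}\Big).$$
*The same bound holds for $(\widehat\Theta+\widehat\Theta^T)/2$.*

*Proof.* See Appendix D.1. ∎

The projection (5) removes the dependence on $V$.

**Theorem 2** (Spectral norm rate over the whole class). *We have*
$$\|\widetilde\Theta-\Theta\|_2\le C\|\Theta\|_2\,L^5\,\frac{k+\sqrt D+D\sqrt{k/d}}{\sqrt n}.$$
*If $\lambda\ge\sqrt{\log d/n}$, the term $D\sqrt{k/d}$ can be omitted.*

*Proof.* See Appendix D.1. For the last claim, note that $D\le\sqrt d$. ∎

**Theorem 3** (Other norms and graph recovery). *We have*
$$\|\widehat\Theta-\Theta\|_1\le C\|\Theta\|_2L^4\frac{k+D}{\sqrt n},\qquad \frac{\|\widehat\Theta-\Theta\|_{\mathsf F}}{\sqrt d}\le C\|\Theta\|_2L^3\sqrt{\frac{k+D}n},$$
$$\|\widehat\Theta-\Theta\|_{\max}\le C\|\Theta\|_1\sqrt{\frac Ln}+C\|\Theta\|_2L^4\frac Dn .$$
*Suppose also that $\min_{(l,j)\in E}|\Theta_{lj}|\ge K\|\Theta\|_1\sqrt{L/n}$ for a large enough $K=K(\xi)$. Then $E\subset\widehat E$, and every entry of $\widehat\Theta$ on an edge is larger in absolute value than every off-diagonal entry on a non-edge.*

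*Proof.* See Appendix D.2. ∎

The signal condition does not involve $D$. When $\log n=O(\log d)$, it has the same order as the condition of Liu and Wang at $\zeta=1$.

### 4.2 Matching Lower Bounds and Interpolation

**Theorem 4** (Lower bounds at every model). *If also $D\ge kL^3$, then*
$$\|\widehat\Theta-\Theta\|_2\ge\frac{\|\widehat\Theta-\Theta\|_{\mathsf F}}{\sqrt d}\ge\frac{c\|\Theta\|_2}{L^{3/4}}\sqrt{\frac Dn},\qquad \|\widehat\Theta-\Theta\|_1\ge\frac{c\|\Theta\|_2}{L^2}\frac D{\sqrt n},$$
$$\|\widehat\Theta-\Theta\|_{\max}\ge c\|\Theta\|_2\Big(\frac{D}{nL^{3/2}}-C\sqrt{\frac Ln}\Big).$$

**Theorem 5** (Interpolation). *Assume (A1), $t\ge1$, $L^4\le n$ and $D\ge nL^3$. With probability at least $1-1/(nd)$, every solution of every regression has $\widehat\tau_j=0$, at this penalty and at all smaller ones.*

*Proof of Theorems 4 and 5.* See Appendices D.3 and D.4. ∎

### 4.3 Discussion

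Sun and Zhang (2013, Theorem 3) allow small penalties, provided the sparsity parameter in their bound is at least of order $D$ up to logarithms. They bound the spectral norm through the $L_1$ norm. Our $L_1$ and Frobenius upper bounds are of the same kind as theirs, and are included to complete the picture. Theorem 4 shows that the $L_1$ error really is of order $D/\sqrt n$, so no improvement of that argument could give Theorem 1 or 2.

Liu and Wang also pass through $\|A\|_2\le\|A\|_1$. This inequality needs symmetry, which (4) lacks. Our bound for (4) therefore has to control rows as well as columns, and this is where $V$ enters.

Deshpande and Montanari (2016) proved a similar cancellation for the soft-thresholded sample covariance matrix in a spiked model, with the threshold tuned to the sparsity. Each entry of their estimator is an explicit function of two columns of data. Here each entry depends on all the data, and we need the exact exponent $t^2/2$ to reach the interpolation threshold.

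For a single regression, Bellec (2018) shows that a small penalty forces a large prediction error. The first step of Theorem 4 is a version of his noise barrier. Oymak et al. (2013) study the penalty below which the SQRT-Lasso interpolates for independent Gaussian designs. Theorem 5 is an elementary counterpart for our correlated regressions.

Several tools are borrowed. The Gaussian rotation argument is due to Maurey and Pisier (Pisier, 1986). Its use for matrices is close to the matrix Poincaré inequalities of Aoun et al. (2020) and Huang and Tropp (2021). Bellec and Zhang (2022) differentiate the Lasso along a rotation of the design and derive sup-norm bounds for one regression. Lemma 16(b) is a nonlinear analogue of the decay estimate of Demko et al. (1984), and Lemma 18 is in the spirit of Kahan (1975).

## 5 Consequences for the Recommended Tuning Range

Under (1), $D=d^{1-\pi^2\zeta^2/4}$.

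**Corollary 6** (Phase diagram). *Fix $\zeta\in(0,1]$ and $a>0$. Assume (A1), $d=n^{a+o(1)}$ and $\log k=o(\sqrt{\log n})$. Put $\alpha=a(1-\pi^2\zeta^2/4)$. The following hold with probability tending to one, with errors measured relative to $\|\Theta\|_2$.*

1. *If $\alpha\le0$, the spectral and $L_1$ errors of (4) are at most $n^{-1/2+o(1)}$.*
2. *If $0<\alpha<1$, the spectral error is $n^{(\alpha-1)/2+o(1)}$ and the $L_1$ error is $n^{\alpha-1/2+o(1)}$.*
3. *If $\alpha>1$, the estimator is undefined.*

*Proof.* The condition on $k$ gives $kV=n^{o(1)}$, and $D=n^{\alpha+o(1)}$. Apply Theorems 1, 3, 4 and 5. ∎

The recommended value $\zeta=\sqrt2/\pi$ gives $D=\sqrt d$. Up to factors $n^{o(1)}$, the errors are then as follows.

| Dimension | Spectral norm | $L_1$ norm | Sup-norm |
|---|---|---|---|
| $0<a<1$ | $d^{1/4}/\sqrt n\to0$ | $\sqrt{d/n}\to0$ | at most $1/\sqrt n$ |
| $1<a<2$ | $d^{1/4}/\sqrt n\to0$ | $\sqrt{d/n}\to\infty$ | $\sqrt d/n\to0$ |
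| $a>2$ | undefined | undefined | undefined |

For larger degrees satisfying (A2), Theorem 2 gives the rate $(k+d^{1/4})/\sqrt n$ up to logarithms. The recommended penalty thus attains the benchmark $k/\sqrt n$ once $k\ge d^{1/4}$, whereas the $L_1$ argument needs $k\ge d^{1/2}$.

## 6 Conclusions

The insensitivity of TIGER depends on the loss. Spectral consistency and sure screening persist until the regressions are close to interpolating, while $L_1$ consistency is lost much earlier.

The results identify polynomial rates. The logarithmic factors are not optimized, and (A2) is not a numerical guideline for small samples. The lower bounds concern (4) before symmetrization. We have not proved the spectral bound for symmetrization by entrywise minima.

## A Appendix: Proofs

### A.1 Preliminaries

Let $\Gamma=\operatorname{diag}(\Sigma)$. Standardizing the variables multiplies both $\Theta$ and $\widehat\Theta$ on each side by $\Gamma^{1/2}$, and the diagonal entries of $\Gamma^{-1}$ lie in $[\|\Theta\|_2/\xi,\|\Theta\|_2]$. In bounding the norms of $\widehat\Theta-\Theta$, including $\|\cdot\|_\star$, we may therefore assume
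$$\Sigma_{jj}=1,\qquad \xi^{-1}I\preceq\Sigma\preceq\xi I .$$

Until Appendix D, fix an admissible $\lambda$ and set
$$s=\lceil L^5(k+D)\rceil,\qquad \eta=\sqrt{sL/n},\qquad\omega=L^{-1/2}.$$
Assumption (A2) gives
$$\eta\sqrt k\,L\le\sqrt{2/L}=o(1),\qquad\lambda\sqrt s\le3\eta .\tag{6}$$
An inequality holds *with high probability* (w.h.p.) if, for every fixed $a$ and large $n$, it holds with probability at least $1-e^{-aL}$ when its constants are allowed to depend on $a$. This permits union bounds over $e^{O(L)}$ events.

We use three standard facts.

* (F1) A 1-Lipschitz function $f$ of a standard Gaussian vector has variance at most 1, and $\mathbb P(|f-\mathbb Ef|\ge x)\le2e^{-x^2/2}$ (Boucheron et al., 2013).
* (F2) For $m\le n$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
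* (F3) A $d\times d$ matrix $W$ with centered, jointly Gaussian entries satisfies $\mathbb P(\|W\|_2\ge x)\le2de^{-x^2/(2\sigma^2)}$, where $\sigma^2=\max(\|\mathbb EWW^T\|_2,\|\mathbb EW^TW\|_2)$ (Tropp, 2015, Theorem 4.1.1).

### A.2 Technical Lemmas

**Lemma 7.** *Let $(W_l)_{l\ne j}\sim N(0,\Sigma_{-j,-j})$, $1\le t\le3\sqrt L$ and $|a-t|\le6\omega$. Put $\psi_a(W)=(\sum_{l\ne j}(|W_l|-a)_+^2)^{1/2}$. With probability at least $1-2e^{-x^2}$,*
$$c\sqrt{D/t^3}-C(1+x)\le\psi_a(W)\le C\sqrt D+Cx .$$

*Proof.* With $\varphi$ the normal density,
$$\mathbb E(|W_l|-a)_+^2=2\varphi(a)\int_0^\infty z^2e^{-az-z^2/2}dz\asymp p/t^3 .$$
Since $\psi_a$ is 1-Lipschitz, the claim follows from (F1). ∎

For $l\ne j$ let $e_{lj}=(|Z_l^Tg_j|-t+5\omega)_+$. For a large constant $C_1$, let $\mathcal G$ be the open set of data matrices such that
$$\max_{|I|\le4s}\|(X^TX/n-\Sigma)_{II}\|_2<C_1\eta,\qquad\max_j\Big(\sum_{l\ne j}e_{lj}^2\Big)^{1/2}<\frac{\sqrt s}L.\tag{7}$$
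The first inequality implies
$$\|X_l\|,\ \|g_j\|=\sqrt n\,(1+O(\eta)),\qquad\max_{|I|\le4s}\|(Z^TZ-\Sigma)_{II}\|_2\le C\eta.\tag{8}$$
In particular $\|Zx\|\asymp\|x\|$ for $4s$-sparse $x$.

**Lemma 8.** *Let $X'$ be an independent copy of $X$, and let $X(\phi)=X\sin\phi+X'\cos\phi$. With probability at least $1-e^{-cL^3}$, $X(\phi)\in\mathcal G$ for all $\phi\in[0,\pi/2]$.*

*Proof.* We first show that $X$ satisfies (7) with both right sides halved, except with probability $e^{-cL^3}$. For the first inequality, use (F2) with $x=4\sqrt{sL}$ and a union bound over $I$.

For the second, the variables $W_l=X_l^Tg_j/\|g_j\|$, $l\ne j$, have the law in Lemma 7. By (8),
$$Z_l^Tg_j=W_l(1+O(\eta)).\tag{9}$$
Since $\eta t=o(\omega)$, we have $e_{lj}\le2(|W_l|-t+6\omega)_+$. Also $\sqrt s/L\ge L^{3/2}\sqrt{1+D}$. Apply Lemma 7 with $x$ a small multiple of $L^{3/2}$.

Each $X(\phi)$ has the law of $X$, so the same conclusion holds on a grid of mesh $e^{-10L}$. Except with probability $e^{-L^3}$, $\|X\|_{\mathsf F}+\|X'\|_{\mathsf F}\le e^L$. The left sides of (7) then change by at most $e^{-5L}$ between grid points, which is less than the margins. ∎

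**Lemma 9.** *Let $X\in\mathcal G$ and $|t'-t|\le\omega/2$. Let $y=Z\gamma^*+g_j$, where $\gamma^*$ has at most $k$ nonzero entries and vanishes at $j$. Then*
$$\min_{\gamma:\ \gamma_j=0}\ \|y-Z\gamma\|+\frac{t'}{\sqrt n}\|\gamma\|_1\tag{10}$$
*has a unique solution. With $\Delta=\gamma-\gamma^*$, $r=y-Z\gamma$ and $T=t'\|r\|/\sqrt n$,*
$$\|\Delta\|+\|Z\Delta\|\le\frac{C\sqrt s}L,\quad\|\Delta\|_1\le\frac{Cs}{L^{3/2}},\quad\|r\|=\sqrt n(1+O(\eta)),\quad|T-t|\le\omega .$$
*The set $N=\{l\ne j:|Z_l^Tr|\ge t-4\omega\}$ contains the support of $\gamma$, and $|N|<s$.*

*Proof.* First fix any $T\in[t-\omega,t+\omega]$, and let $\gamma$ minimize $\frac12\|y-Z\gamma\|^2+T\|\gamma\|_1$ subject to $\gamma_j=0$. The optimality conditions are
$$Z_l^Tr=Tz_l,\qquad z_l\in\partial|\gamma_l|\qquad(l\ne j).\tag{11}$$
We have $|Z_l^Tg_j|\le T-4\omega+e_{lj}$, and $\Delta_lz_l=|\Delta_l|$ off the support of $\gamma^*$. Since $r=g_j-Z\Delta$, multiplying (11) by $\Delta_l$ and summing gives
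$$\|Z\Delta\|^2+4\omega\|\Delta\|_1\le m\|\Delta\|,\qquad m=\sqrt s/L+2T\sqrt k\le C\sqrt s/L .$$
Splitting a vector into blocks of size $s$ in decreasing order of magnitude, (8) gives $\|Zx\|\ge c\|x\|-C\|x\|_1/\sqrt s$ for all $x$. Since $m/\omega=o(\sqrt s)$, we obtain $\|Z\Delta\|\ge c\|\Delta\|$. The bounds on $\Delta$ and $\|r\|$ follow.

Each $l\in N$ satisfies $\omega\le e_{lj}+|Z_l^TZ\Delta|$. If $N$ contained $s$ indices, we would have $\omega\sqrt s\le Cm$, which is false.

The Lasso residual is the projection of $y$ onto $T\{v:\|Z_{-j}^Tv\|_\infty\le1\}$, so it is continuous in $T$. The map $T\mapsto t'\|r\|/\sqrt n$ sends $[t-\omega,t+\omega]$ into itself and has a fixed point. There (11) is the optimality condition for (10).

For uniqueness, put $u=r/\|r\|$. The objective (10) is at least $u^Ty$, with equality at $\gamma$. Equality at $\gamma'$ forces $y-Z\gamma'$ to be a multiple of $u$ and $\gamma'$ to be supported on $N$. Then $x=\gamma-\gamma'$ satisfies $c\|x\|\le\|Zx\|=|u^TZx|\le C\lambda\sqrt s\|x\|$, so $x=0$ by (6). ∎

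**Lemma 10.** *Fix $X_{-j}$ from a matrix in $\mathcal G$. Consider solutions $\gamma,\gamma'$ of (10) for responses $y,y'$ and levels $t,t'$. Suppose they are $s$-sparse, with residuals $r,r'$ of norm $\sqrt n(1+O(\eta))$. Then*
$$(\gamma_l-\gamma_l')\,Z_l^T(r-r')\ge-\big(\lambda\|r-r'\|+2|t-t'|\big)|\gamma_l-\gamma_l'|,\tag{12}$$
$$\|\gamma-\gamma'\|\le C\|y-y'\|+C\sqrt s\,|t-t'|.\tag{13}$$
*If $t=t'$, the unit residuals $u,u'$ satisfy*
$$\sqrt n\,\|u-u'\|\le(1+C\eta)\|y-y'\|.\tag{14}$$

*Proof.* By (11), $Z_l^T(r-r')=T(z_l-z_l')+(T-T')z_l'$. Monotonicity of the subdifferential gives (12). Sum (12) over $l$, substitute $r-r'=y-y'-Z(\gamma-\gamma')$, and use (6) and (8) to get (13). If $t=t'$, monotonicity also gives
$$0\le\langle Z(\gamma-\gamma'),u-u'\rangle=\langle y-y',u-u'\rangle-\tfrac12(\|r\|+\|r'\|)\|u-u'\|^2,$$
which implies (14). ∎

For a locally Lipschitz function $F$ on $\mathcal G$, let $\dot F$ be its derivative at $X$ in the direction of the independent copy $X'$. Set $F=\dot F=0$ when $X\notin\mathcal G$. Write $[Y]_q=(\mathbb E|Y|^q)^{1/q}$.

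**Lemma 11.** *Suppose $F$ takes values in a finite-dimensional normed space and $\|F\|\le e^L$. For $x\ge0$ and $1\le q\le L$,*
$$\big[(\|F-\mathbb EF\|-x)_+\big]_q\le\big[(\tfrac\pi2\|\dot F\|-x)_+\big]_q+e^{-cL^2}.$$
*Consequently, if $\mathbb E\|\dot F\|^2\le e^{CL}$ and $\|\dot F\|\le Cx$ w.h.p. for some $x\ge1$, then $\|F-\mathbb EF\|\le Cx$ w.h.p.*

*Proof.* The function $\Phi=(\|\cdot\|-x)_+$ is convex. By Jensen's inequality, the left side is at most $[\Phi(F(X)-F(X'))]_q$. On the event of Lemma 8,
$$\Phi(F(X)-F(X'))\le\frac2\pi\int_0^{\pi/2}\Phi\Big(\frac\pi2\frac{d}{d\phi}F(X(\phi))\Big)d\phi .$$
For each $\phi$, the pair $(X(\phi),\frac d{d\phi}X(\phi))$ has the law of $(X,X')$, and $F$ is differentiable almost everywhere on $\mathcal G$. Minkowski's inequality gives the first term of the bound. The complementary event contributes at most $2e^Le^{-cL^3/q}$.

For the consequence, take $q=1$ and use the Cauchy–Schwarz and Markov inequalities. ∎

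## B The Matrix of Pure-Noise Regressions

For $X\in\mathcal G$, solve (10) with $y=g_j$ and $t'=t$. Denote the solution by $b_j$, its support by $A_j$, its residual by $r_j$, its unit residual by $u_j$, and the set in Lemma 9 by $N_j$. Let $B=[b_1,\dots,b_d]$ and $R=[r_1,\dots,r_d]$, extended by zero off $\mathcal G$. Both have Frobenius norm at most $e^L$.

Replacing $g_j$ by $-g_j$ while fixing $X_{-j}$ preserves the law of $X$. It negates $b_j$ and $r_j$ whenever both data matrices are in $\mathcal G$. Lemma 8 therefore gives
$$\|\mathbb EB\|_{\mathsf F}+\|\mathbb ER\|_{\mathsf F}\le1.\tag{15}$$

**Lemma 12.** *For $l\ne j$, $\ \mathbb P(X\in\mathcal G,\ |Z_l^Tr_j|\ge t-5\omega\mid X_{-j})\le Cp$.*

*Proof.* Fix $X_{-j}$ and let $\mathcal S=\{g_j:X\in\mathcal G\}$. On $\mathcal S\cup(-\mathcal S)$ the function $f_l(g_j)=\sqrt nZ_l^Tu_j$ is odd, and it is $(1+C\eta)$-Lipschitz by (14). Extend it to $\mathbb R^n$ with the same Lipschitz constant, take the odd part, and truncate to $[-t,t]$. The result agrees with $f_l$ on $\mathcal S$ and has mean zero.

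The event in the lemma implies $|f_l|\ge t-6\omega$. By (F1), its probability is at most
$$2\exp\Big(-\frac{(t-6\omega)^2}{2(1+C\eta)^2}\Big)\le Cp,$$
because $t\omega\le3$ and $\eta t^2=o(1)$. ∎

Let $\|A\|_{(s)}$ be the maximum of $\|Av\|$ over $s$-sparse unit vectors $v$, and put
$$\kappa=1+\frac{\|B\|_{(s)}+\|R\|_{(s)}}{\sqrt n}.$$
We write $\mathbb E'$ and $\operatorname{Var}'$ for expectation and variance over $X'$ given $X$.

**Lemma 13.** *The matrices $B$ and $R$ are locally Lipschitz on $\mathcal G$. For almost every $X\in\mathcal G$ and every $d\times d$ matrix $F$ with at most $s$ nonzero columns,*
$$\operatorname{Var}'\langle\dot B,F\rangle\le C\kappa^2\sum_j\sum_{l\in A_j}F_{lj}^2.\tag{16}$$

*Proof.* Suppose $b_j$ has support $A$ and sign vector $\sigma$. Let $P_A$ be the projection onto the span of $Z_A$. Solving (11) gives
$$(b_j)_A=(Z_A^TZ_A)^{-1}(Z_A^Tg_j-\lambda\rho\sigma),\qquad\rho^2=\frac{\|(I-P_A)g_j\|^2}{1-\lambda^2\sigma^T(Z_A^TZ_A)^{-1}\sigma}.$$
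For $|A|\le s$ and $j\notin A$, these expressions are smooth on $\mathcal G$ by (6)–(8). Uniqueness and boundedness make $b_j$ continuous. A continuous selection from finitely many smooth maps is locally Lipschitz (Scholtes, 2012, Section 4.1). Its derivative agrees with that of a selected map almost everywhere on the set where the two coincide.

We may thus differentiate $Z_A^Tu_j=\lambda\sigma$ with $A=A_j$ and $\sigma$ fixed. Put $Q_j=I-u_ju_j^T$, and let $M_j$ be $(Z_A^TQ_jZ_A)^{-1}$ padded with zeros. Since $Z_A^TQ_jZ_A=Z_A^TZ_A-\lambda^2\sigma\sigma^T$, we have $\|M_j\|_2\le C$. Differentiation gives
$$\dot r_j=X'\theta_j-\dot Zb_j-Z\dot b_j,\qquad \dot b_j=M_j\big\{\dot Z^Tr_j+Z^TQ_j(X'\theta_j-\dot Zb_j)\big\}.\tag{17}$$
Here $\dot Z_l=(I-Z_lZ_l^T)X_l'/\|X_l\|$. Hence, for every fixed matrix $Y$,
$$\operatorname{Var}'\langle X',Y\rangle\le C\|Y\|_{\mathsf F}^2,\qquad\operatorname{Var}'\langle\dot Z,Y\rangle\le C\|Y\|_{\mathsf F}^2/n.\tag{18}$$

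Let $\Xi$, $U$ and $Y$ have columns $\theta_j$, $M_jF_j$ and $Q_jZM_jF_j$, respectively. By (17),
$$\langle\dot B,F\rangle=\langle\dot Z,RU^T\rangle+\langle X',Y\Xi^T\rangle-\langle\dot Z,YB^T\rangle .$$
Both $U$ and $Y$ have at most $s$ nonzero columns, and their squared Frobenius norms are at most $C\sum_j\sum_{l\in A_j}F_{lj}^2$. Moreover,
$$\|RU^T\|_{\mathsf F}\le\|R\|_{(s)}\|U\|_{\mathsf F},\qquad\|YB^T\|_{\mathsf F}\le\|B\|_{(s)}\|Y\|_{\mathsf F},\qquad\|\Xi\|_2\le C .$$
Now (16) follows from (18). ∎

The derivative of $B$ is controlled by $\kappa$, which itself depends on $B$. The next lemma shows that this dependence is a contraction.

**Lemma 14.** *We have $\kappa\le C$ w.h.p.*

*Proof.* Fix an $s$-sparse unit vector $v$. Apply (16) to $F=wv^T$ and to $F=Z^Twv^T$, first for a unit vector $w$ and then summing over an orthonormal basis. With (8) and (18), this bounds the conditional covariance matrices as follows.

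| Vector | Spectral norm of covariance | Trace of covariance |
|---|---|---|
| $\dot Bv$ and $Z\dot Bv$ | $C\kappa^2$ | $C\kappa^2s$ |
| $X'\Xi v$ | $C$ | $Cn$ |
| $\dot ZBv$ | $C\Vert B\Vert_{(s)}^2/n$ | $C\Vert B\Vert_{(s)}^2$ |

Suppose $W$ is a centered Gaussian matrix such that each $Wv$ has a covariance of trace at most $a^2$ and norm at most $b^2$. The $s$-sparse unit spheres have $1/2$-nets with at most $(5d)^s$ points in total. Thus (F1) gives $[\|W\|_{(s)}]_L\le C(a+b\sqrt{sL})$.

Apply this conditionally on $X$, noting that $\dot Rv=X'\Xi v-\dot ZBv-Z\dot Bv$ and $sL\le n$. Then use (15) and Lemma 11 with $x=0$ and $q=L$:
$$[\|B\|_{(s)}]_L\le C[\kappa]_L\sqrt{sL},\qquad[\|R\|_{(s)}]_L\le C\sqrt n+C[\|B\|_{(s)}]_L+C[\kappa]_L\sqrt{sL}.$$
Therefore $[\kappa]_L\le C+C\eta[\kappa]_L$. Since $\kappa$ is bounded and $\eta=o(1)$, we get $[\kappa]_L\le C$. Markov's inequality finishes the proof. ∎

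**Proposition 15.** *With high probability,*
$$\max_l\#\{j:l\in N_j\}<s,\qquad\|B\|_{\max}\le C\sqrt L,\qquad\|B\|_2\le C\sqrt{sL}.$$

*Proof.* We apply the last part of Lemma 11 three times. Its second moment condition holds each time because $\kappa\le Ce^L$.

*Row counts.* Fix $l$. Let $\Psi_l$ be the Euclidean norm of the $s$ largest of the numbers $(|Z_l^Tr_j|-t+5\omega)_+$, $j\ne l$, using all of them if $d\le s$. Each is at most $6\omega$, so Lemma 12 gives $\mathbb E\Psi_l\le C\omega\sqrt D$.

As a function of $(Z_l^Tr_j)_j$, $\Psi_l$ is convex and has an $s$-sparse subgradient $v$ with $\|v\|\le1$. Hence, almost everywhere,
$$\dot\Psi_l=\dot Z_l^TRv+Z_l^T\dot Rv .$$
By (18) and the table above, this is conditionally Gaussian with variance at most $C\kappa^2$. Lemmas 14 and 11 give, w.h.p.,
$$\Psi_l\le C\omega\sqrt D+C\sqrt L<\omega\sqrt s .$$
Every $j$ with $l\in N_j$ contributes a number at least $\omega$, so there are fewer than $s$ such $j$.

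*Entries.* By (16), $\operatorname{Var}'\dot B_{lj}\le C\kappa^2$. Use Lemmas 14 and 11, together with (15).

*Spectral norm.* Work on the event that $\kappa\le C$ and the row counts are less than $s$. For a unit vector $w$, applying (16) to one column at a time gives
$$\mathbb E'\|\dot B^Tw\|^2\le C\sum_j\sum_{l\in A_j}w_l^2\le Cs .$$
Row $l$ of $\dot B$ is supported on $\{j:l\in A_j\}$, which has fewer than $s$ elements. We may therefore also apply (16) to one row at a time:
$$\mathbb E'\|\dot Bw\|^2\le C\sum_l\sum_{j:\,l\in A_j}w_j^2\le Cs .$$
By (F3), $\|\dot B\|_2\le C\sqrt{sL}$ w.h.p. Lemma 11 and (15) transfer this bound to $B$. ∎

## C Main Lemmas

We now restore the signal. Let $\widehat\gamma_j$ solve (10) with $t'=t$ and the response (3), and let $\widehat r_j$ be its residual. Define matrices $\Delta$ and $\delta$ by their columns:
$$\Delta_j=\widehat\gamma_j-\gamma_j^*=b_j+\delta_j .$$
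By homogeneity, $\widehat\gamma_j=\sqrt{\Theta_{jj}}\|X_j\|\widehat\beta_j$. Substituting in (4) gives, on $\mathcal G$ and for all $l,j$,
$$\widehat\Theta_{lj}=\nu_j\Big(\Theta_{lj}-\frac{\sqrt{\Theta_{jj}}}{\|X_l\|}\Delta_{lj}\Big),\qquad\nu_j=\frac n{\|\widehat r_j\|^2}=1+O(\eta).\tag{19}$$

### C.1 The Size and Location of the Signal Effect

**Lemma 16.** *On $\mathcal G$, the following hold for every $j$.*

*(a) $\|\delta_j\|\le Ct\sqrt k$ and $\|\delta_j\|_\infty\le Ct\|\Theta\|_1$.*

*(b) The restriction of $\delta_j$ to the nodes at distance more than $m_0$ from $j$ has norm at most 1 and is supported in $N_j$.*

*Proof.* Write $x=\delta_j$, $v=\Sigma x$ and $h=Z^T(\widehat r_j-r_j)=-Z^TZx$. The vector $x$ is $3s$-sparse, and $x_j=0$. Off $S_j$ it equals $\widehat\gamma_j-b_j$. So (12) and (6) give, for any $I$ disjoint from $S_j$,
$$-\langle x_I,h\rangle\le C\eta\|x\|\|x_I\| .$$
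Also $|h_l|\le4t$ for $l\ne j$, by (11). Thus
$$c\|x\|^2\le-\langle x,h\rangle\le4t\sqrt k\|x\|+C\eta\|x\|^2,$$
which proves the first bound. With $\varepsilon=C\eta t\sqrt k=o(\omega)$, (8) now gives
$$\|h+v\|_\infty\le\varepsilon,\qquad\langle x_I,v\rangle\le\varepsilon\|x_I\|\quad\text{if }I\cap S_j=\emptyset.\tag{20}$$
In particular $|v_l|\le5t$ for $l\ne j$. The equation $(\Theta v)_j=x_j=0$ gives $|v_j|\le Ct\|\Theta\|_1$. Hence $|x_l|=|(\Theta v)_l|\le5t\|\Theta\|_1+C|v_j|$, which completes (a).

For (b), let $O_m$ be the set of nodes at distance more than $m$ from $j$, and let $a_m=\|v_{O_m}\|$. For $m\ge1$, put $I=O_m$ and $J=O_{m-1}\setminus O_m$. The sparsity pattern of $\Theta$ gives $x_I=(\Theta v_I)_I+(\Theta v_J)_I$. By (20),
$$ca_m^2\le Ca_m\|v_J\|+C\varepsilon(a_m+\|v_J\|).$$
Since $\|v_J\|^2=a_{m-1}^2-a_m^2$, it follows that $a_m^2\le C_2(a_{m-1}^2-a_m^2+\varepsilon^2)$, with $C_2$ depending only on $\xi$. With $q=C_2/(1+C_2)$, iteration gives
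$$a_m^2\le CkLq^m+C_2\varepsilon^2 .$$
Choose $C_0$ so that $q^{m_0-1}\le(kL)^{-3}$. Then $a_{m_0-1}=o(\omega)$, and $\|x_{O_{m_0}}\|\le Ca_{m_0-1}\le1$.

Finally, let $l\in O_{m_0}$ with $x_l\ne0$. Either $l\in A_j\subset N_j$, or $\widehat\gamma_{lj}\ne0$. In the second case $|Z_l^Tr_j|\ge t-\omega-|h_l|\ge t-2\omega$ by (20), so again $l\in N_j$. ∎

### C.2 The Signal Effect in $L_1$ Norm

**Lemma 17.** *With high probability, $\|\delta\|_1\le CL^4(k+\sqrt D+D\sqrt{k/d})$.*

*Proof.* Fix $j$ and condition on $X_{-j}$. By Lemma 8 and Markov's inequality, w.h.p. the set $\mathcal S=\{g_j:X\in\mathcal G\}$ has conditional probability at least $1-e^{-L^2}$. Assume this. All expectations below are conditional.

By (13), $x=\delta_j$ is a $C$-Lipschitz function of $g_j$ on $\mathcal S$. Extend it to $\mathbb R^n$ by Kirszbraun's theorem, project the extension onto the ball of radius $Ct\sqrt k$, and put $\bar x=\mathbb Ex$. The set
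$$H=S_j\cup\{l:|(\Sigma\bar x)_l|>\omega\}$$
does not depend on $g_j$, and $|H|\le CkL^2$.

For $l\ne j$, extend $\widehat f_l=\sqrt nZ_l^T\widehat r_j/\|\widehat r_j\|$ from $\mathcal S$ to a $(1+C\eta)$-Lipschitz function with values in $[-t,t]$, using (14). Let $f_l$ be the centered function from Lemma 12. On $\mathcal S$, (20) gives $\widehat f_l-f_l=-(\Sigma x)_l+o(\omega)$. Hence $|\mathbb E\widehat f_l|\le2\omega$ for $l\notin H$.

On $\mathcal S$, a coordinate $x_l$ with $l\notin H$ is nonzero only if $|f_l|=t$ or $|\widehat f_l|=t$. As in Lemma 12,
$$\mathbb P(g_j\in\mathcal S,\ x_l\ne0)\le Cp\qquad(l\notin H).\tag{21}$$
Apply (20) with $I=\operatorname{supp}(x)\setminus H$ and $v=\Sigma x_I+\Sigma x_H$. On $\mathcal S$ this gives
$$\|x_{H^c}\|\le C\|(\Sigma x_H)_I\|+1.$$
By (F1), with probability at least $1-e^{-2L}$, for all $l$,
$$|(\Sigma x_H)_l|\le\mu_l:=|(\Sigma\bar x_H)_l|+C\sqrt L\,\|\Sigma_{l,H}\| .$$
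The numbers $\mu_l$ do not depend on $g_j$, and $\sum_l\mu_l^2\le CkL+CL|H|\le CkL^3$. With (21), this yields $\mathbb E\|x_{H^c}\|^2\le C(1+pkL^3)$. By (F1) again, $\|x_{H^c}\|\le C(\sqrt L+\sqrt{pkL^3})$ w.h.p. Therefore, w.h.p.,
$$\|x\|_1\le\sqrt{|H|}\,\|x\|+\sqrt{3s}\,\|x_{H^c}\|\le CkL^{3/2}+C\sqrt{sL}+C\sqrt{spkL^3}.$$
Substitute the values of $s$ and $p=D/d$, and take a union bound over $j$. ∎

### C.3 A Norm Inequality for Symmetric Matrices

**Lemma 18.** *Every symmetric $d\times d$ matrix $A$ satisfies $\|A\|_2\le(1+2\lceil\log_2d\rceil)\|A\|_\star$.*

*Proof.* Write $A=A'+A''$. For any nonempty index set $J$, $\sum_{l,j\in J}|A''_{lj}|\le|J|\|A''\|_1$. Hence some $l\in J$ has $\sum_{j\in J}|A''_{lj}|\le\|A''\|_1$. Order the indices by repeatedly removing such an $l$, and let $\mathcal T$ take the strictly upper triangular part in this order.

All absolute row and column sums of $\mathcal T(A'')$ are at most $\|A''\|_1$, so $\|\mathcal T(A'')\|_2\le\|A''\|_1$. Repeated bisection writes $\mathcal T(A')$ as a sum of $\lceil\log_2d\rceil$ matrices, each consisting of submatrices of $A'$ with disjoint rows and disjoint columns. So $\|\mathcal T(A')\|_2\le\lceil\log_2d\rceil\|A'\|_2$. Now use $A=\operatorname{diag}(A)+\mathcal T(A)+\mathcal T(A)^T$. ∎

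## D Proof of the Main Theorems

For Theorems 1–4 it suffices to prove the bounds on $\widehat\Theta$ w.h.p. at each fixed penalty. Indeed, the relevant values of $t$ form an interval, and we can take a union bound over a grid of mesh $e^{-10L}$ in it. Lemma 9 gives existence and uniqueness between grid points. By (13) and (19), moving to the nearest grid point changes $\widehat\Theta$ by at most $e^{-5L}$ in all the norms used. It changes $D$ by a factor $1+o(1)$.

### D.1 Proof of Theorems 1 and 2

By (19), for either $\|\cdot\|_2$ or $\|\cdot\|_\star$,
$$\|\widehat\Theta-\Theta\|\le C\eta+\frac C{\sqrt n}\big(\|B\|_2+\|\delta\|\big).\tag{22}$$
Proposition 15 gives $\|B\|_2/\sqrt n\le C\eta\le CL^3\sqrt{(k+D)/n}$.

By the Cauchy–Schwarz inequality, a matrix with at most $m$ nonzero entries per row and column norms at most $a$ has spectral norm at most $a\sqrt m$. Split $\delta$ according to whether the distance between $l$ and $j$ is at most $m_0$. By Lemma 16(a), the near part has norm at most $Ct\sqrt{kV}$. By Lemma 16(b) and the row counts in Proposition 15, the far part has norm at most $\sqrt s$. Substituting in (22) proves Theorem 1 for $\widehat\Theta$. The triangle inequality gives the bound for the average.

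For Theorem 2, (5) implies $\|\widetilde\Theta-\Theta\|_\star\le2\|\widehat\Theta-\Theta\|_\star$. Bound the right side by (22), $\|\delta\|_\star\le\|\delta\|_1$ and Lemma 17. Then apply Lemma 18. ∎

### D.2 Proof of Theorem 3

By (19) and Lemma 9, each column of $\widehat\Theta-\Theta$ has Euclidean norm at most $C\eta$, and $\ell_1$ norm at most $C\eta\sqrt k+Cs/(L^{3/2}\sqrt n)$. This proves the first two bounds.

Proposition 15 and Lemma 16(a) give $\|\Delta\|_{\max}\le C\|\Theta\|_1\sqrt L$. Hence
$$\max_{l,j}|\widehat\Theta_{lj}-\nu_j\Theta_{lj}|\le C\|\Theta\|_1\sqrt{L/n}.\tag{23}$$
Since $\nu_j\ge1/2$, the claims about the graph follow for large $K$.

Finally, $g_j=\widehat r_j+Z\Delta_j$ gives
$$\|g_j\|^2-\|\widehat r_j\|^2=2\langle Z^T\widehat r_j,\Delta_j\rangle+\|Z\Delta_j\|^2.\tag{24}$$
By Lemma 9, the right side is $O(s/L)$. Also $\|g_j\|^2=n+O(\sqrt{nL})$ w.h.p. Thus $|\nu_j-1|\le C\sqrt{L/n}+CL^4(k+D)/n$. By (A2), $L^4k/n\le\sqrt{L/n}$. With (23), this proves the sup-norm bound. ∎

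### D.3 Proof of Theorem 4

Fix $j$, and put $w_l=Z_l^Tg_j$ and $I=\{l\ne j:|w_l|>t+\omega\}$. By (7), $|I|\le s$. By (11), $|w_l|-t-\omega\le|Z_l^TZ\Delta_j|$ on $I$. By (9), $(|w_l|-t-\omega)_+\ge\frac12(|W_l|-t-2\omega)_+$. Since $D\ge kL^3$, Lemma 7 and (8) give, w.h.p.,
$$C\|\Delta_j\|^2\ge\|Z\Delta_j\|^2\ge cD/L^{3/2}.$$
We also have $\max_{l\neq j}|w_l|\le C\sqrt L$ w.h.p., so
$$\|Z\Delta_j\|^2=\langle\Delta_j,w-Z^T\widehat r_j\rangle\le C\sqrt L\|\Delta_j\|_1 .$$
Hence $\|\Delta_j\|_1\ge cD/L^2$.

By Proposition 15 and Lemma 16(a), the restriction of $\Delta_j$ to $S_j$ has Euclidean norm at most $C\sqrt{kL}$ and $\ell_1$ norm at most $Ck\sqrt L$. Both are of smaller order than the lower bounds just obtained. Those bounds therefore hold for the restriction to the non-neighbors of $j$, where (19) gives $|\widehat\Theta_{lj}-\Theta_{lj}|\asymp|\Delta_{lj}|/\sqrt n$. A union bound over $j$ proves the Frobenius, spectral and $L_1$ bounds.

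In (24), the coordinates outside $S_j$ contribute nonnegatively to the inner product. Therefore
$$\|g_j\|^2-\|\widehat r_j\|^2\ge\|Z\Delta_j\|^2-CkL\ge cD/L^{3/2}.$$
It follows that
$$\frac{\widehat\Theta_{jj}}{\Theta_{jj}}-1=\nu_j-1\ge1-\frac{\|\widehat r_j\|^2}n\ge\frac{cD}{nL^{3/2}}-C\sqrt{\frac Ln},$$
which gives the sup-norm bound. ∎

### D.4 Proof of Theorem 5

Here $D\ge1$, so $t\le\sqrt{2L}$ and Lemma 7 applies. For a fixed unit vector $u\in\mathbb R^n$, $X^Tu\sim N(0,\Sigma)$. Since $D/t^3\ge cnL^{3/2}$, for each $j$,
$$\mathbb P\big(\psi_{t+\omega}(X^Tu)\le1\big)\le2\exp(-cnL^{3/2}).$$
Take a union bound over $j$ and over a $(nd)^{-1}$-net of the unit sphere with at most $e^{2nL}$ points. Also $\|X\|_2\le nd$ w.h.p. Thus, w.h.p., for every $j$ and every unit vector $u$, some $l\ne j$ has $|X_l^Tu|>t+\omega$.

Since $L^4\le n$, w.h.p. all columns satisfy $\|X_l\|\le\sqrt n+C\sqrt L\le\sqrt n(1+\omega/t)$. Hence $\|Z_{-j}^Tu\|_\infty>\lambda$ for every $j$ and every unit vector $u$. At any penalty at most $\lambda$, a nonzero residual divided by its norm would violate this inequality by the optimality conditions. So all residuals vanish. ∎
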